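# Direct and Dual Minimax Values of Convex Perturbations of Quadratic Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**—We perturb a quadratic form with discrete spectrum by an even convex function which is coercive on the kernel and stays below the first resonance at infinity. The minimax values defined by the relative genus are shown to be the values of Clarke's dual functional for a stabilized genus. Hence the $k$th ordinary dual value never exceeds the $k$th direct value, and the two agree for $k\le3$. In the strongly indefinite case there is no other general relation between finitely many values: all possibilities occur for smooth convex Hamiltonian systems of sufficiently large dimension. For a suitable Lipschitz perturbation of any such form, the direct method gives three critical values and the dual method infinitely many.

**Keywords**—Critical point, Relative genus, Dual action principle, Limit relative category, Hamiltonian equation.

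## 1. INTRODUCTION

There are two established ways to count critical points of

$$f(x)=\tfrac12(Lx\mid x)+H(x) \tag{1}$$

when $L$ has discrete spectrum and $H$ is even, convex and subject to the growth conditions of Section 2. One may pass to Clarke's dual functional [1,2], which is bounded below, and take its genus minimax values $d_1\le d_2\le\cdots$. Or one may work with $-f$ itself, as Ioffe and Schwartzman did [3], and take the values $c_1\le c_2\le\cdots$ defined by their relative genus (cf. the limit index of [4]). We ask whether the two methods select the same critical values.

The known comparisons suggest that they do. For convex Hamiltonians the Floer complex is isomorphic to the Morse complex of the dual functional [5], and the corresponding homological minimax values of convex domains coincide [6]. Equivariant degrees are compared in [7]. For quotients of even homogeneous convex functions in finite dimensions, duality preserves the genus values themselves [8].

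Nevertheless, the answer is negative. Theorem 2 shows that the direct method sees a sublevel set of the dual functional only through its joins with spheres. It follows that $d_k\le c_k$, with equality for $k\le3$. Theorem 5 shows that in the strongly indefinite case these are the only relations between finitely many values, even for smooth Hamiltonian systems, provided the dimension is allowed to be large. In particular, any number of distinct dual values may lie below $c_4$. Theorem 4 gives, for every $L$ unbounded in both directions, a Lipschitz $H$ for which Theorem 4 of [3] yields three pairs of critical points and duality yields infinitely many.

The relation between the relative genus and the limit relative category of [9] was left open in [3]. Theorem 3 shows that, on sets containing the reference sphere and with a minor dimension restriction, the two agree except possibly for the values $0$ and $1$. They define the same minimax values.

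The examples come from Theorem 1, according to which a finite complex of stable genus three can have arbitrarily large genus. Conner and Floyd [10] discovered that a suspension may fail to raise the genus; see also [11]. An unbounded gap for the other index, defined by maps *from* spheres, was recently found in [12]. Stable invariants were used in critical point theory in [13,14]. Our proof rests on Miller's theorem [15], and the way we apply it to infinite loop spaces follows an idea of McGibbon [16].

## 2. PRELIMINARIES

The following hypotheses are in force below.

(A₁) $L$ is a self-adjoint operator with compact resolvent in a real separable Hilbert space $X$.

(A₂) $H:X\to\mathbb R$ is convex, continuous and even, and $H(0)=0$.

(A₃) For some $0<\alpha<\mu$ and $C$ we have $\sigma(L)\cap[-\mu,0)=\emptyset$ and $H(x)\le\frac\alpha2\|x\|^2+C$.

(A₄) $H(x)\to\infty$ as $\|x\|\to\infty$ in $\operatorname{Ker}L$.

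Then $H\ge0$, and $\partial H$ is bounded on bounded sets. Put $A=-L$ and $F=-f$. A point $x\in\operatorname{dom}A$ is critical if $Ax\in\partial H(x)$.

We write $x=x^++x^0+x^-$ according to the sign of $A$. Let $U$ be the positive and $V$ the nonpositive spectral subspace of $A$, and let $m=\dim V\le\infty$. Let $E_n$ be the span of the eigenvectors with eigenvalues in $[-n,n]$, and $P_n$ the orthogonal projection onto it. Set $U_n=U\cap E_n$, $V_n=V\cap E_n$ and $m_n=\dim V_n$.

All maps are continuous, and equivariant maps between spaces with involution are called odd. The genus $\operatorname{gen}T$ is the least $k$ for which there is an odd map $T\to S^{k-1}$. In the definitions of minimax values we set $\inf\emptyset=0$.

**DEFINITION 1.** Let $\mathcal D$ consist of the bounded symmetric subsets of $\operatorname{dom}A\setminus\{0\}$ which are closed in $\operatorname{dom}A$, both in the norm of $X$. Put

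$$i(D)=\limsup_{n\to\infty}\,[\operatorname{gen}(D\cap E_n)-m_n].$$

The *direct values* are

$$c_k=\inf\{c<0:\ F\le c\text{ on some }D\in\mathcal D\text{ with }i(D)\ge k\},\qquad k\ge1 .$$

The relative genus of [3], taken for $F$, is $i(D)+\dim\operatorname{Ker}L$. By (5) and Theorem 2 below, the genus of $F$ at infinity is $\dim\operatorname{Ker}L$. So the values supplied by [3, Theorem 4] are exactly the negative $c_k$.

On $Y=(\operatorname{Ker}A)^\perp$ the inverse $A^{-1}$ is compact. The dual functional is

$$\Psi(y)=H^*(y)-\tfrac12(A^{-1}y\mid y),\qquad y\in Y,$$

where $H^*$ is the Fenchel conjugate. It is weakly lower semicontinuous and, by (A₃), coercive. Thus $\Psi^c=\{\Psi\le c\}$ is weakly compact, and it misses $0$ if $c<0$.

Let $T$ be a compact metric space with a free involution. If $T\ne\emptyset$, the join $T*S^{j-1}$ is $T\times B^j$ with $(t,v)$ and $(t',v)$ identified whenever $|v|=1$. Also $\emptyset*S^{j-1}=S^{j-1}$. Put

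$$\operatorname{gen}_jT=\operatorname{gen}(T*S^{j-1})-j,\qquad \operatorname{gen}_0T=\operatorname{gen}T .$$

Odd maps $T\to T'$ give $\operatorname{gen}_jT\le\operatorname{gen}_jT'$, and $\operatorname{gen}_jS^{k-1}=k$ by the Borsuk-Ulam theorem. A join with $S^0$ raises the genus by at most one, so $\operatorname{gen}_jT$ is nonincreasing in $j$. Its limit $\operatorname{gen}_\infty T$ is the *stable genus*.

**DEFINITION 2.** For $0\le j\le\infty$ let

$$d_k^{(j)}=\inf\{c<0:\ \Psi^c\text{ contains a compact symmetric }T\text{ with }\operatorname{gen}_jT\ge k\}.$$

The *dual values* are $d_k=d_k^{(0)}$.

## 3. THE STABLE GENUS

**LEMMA 1.** *Let a compact metric space $D$ with a free involution contain $S^{j-1}$ as an invariant subset. If $k\ge1$ and $\operatorname{gen}D\le j+k$, then some odd map $D\to S^{k-1}*S^{j-1}$ is the identity on $S^{j-1}$.*

PROOF. The target is $(j-1)$-connected, so any two odd maps of $S^{j-1}$ into it are oddly homotopic. The homotopy extends to $D$ by Borsuk's argument, using odd parts of Tietze extensions. ∎

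Gluing such maps along $S^{j-1}$, we get

$$\operatorname{gen}_j(T\sqcup T')=\max\{\operatorname{gen}_jT,\operatorname{gen}_jT'\},\qquad 0\le j\le\infty. \tag{2}$$

Let $Z_j^k$ be the space of maps $h:B^j\to S^{k-1}*S^{j-1}$ which are the identity on $S^{j-1}$. It carries the free involution $(\tau h)(v)=-h(-v)$. For $j=1$ this is the path space studied in [10]. By Lemma 1, for $k\ge1$,

$$\operatorname{gen}_jT\le k\iff\text{there is an odd map }T\to Z_j^k. \tag{3}$$

Since $B^j=\{\mathrm{pt}\}*S^{j-1}$, joining with $S^0$ gives odd maps $S^{k-1}=Z_0^k\to Z_1^k\to\cdots$. Fix $e\in S^{k-1}$. Collapsing the disc $e*S^{j-1}$ is a homotopy equivalence $S^{k-1}*S^{j-1}\to\Sigma^jS^{k-1}$ which sends $S^{j-1}$ to the base point. It therefore induces a weak equivalence

$$Z_j^k\to\Omega^j\Sigma^jS^{k-1}, \tag{4}$$

under which $Z_j^k\to Z^k_{j+1}$ becomes the suspension map.

**LEMMA 2.** *For all $j\le\infty$ we have $\min\{\operatorname{gen}_jT,3\}=\min\{\operatorname{gen}T,3\}$.*

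PROOF. We may assume that $1\le j<\infty$ and $T\neq\emptyset$, so that $\operatorname{gen}_jT\ge1$. By (3) it suffices to map $Z=Z_j^k$ oddly to $S^{k-1}$ for $k=1,2$. The space $Z$ is metrizable and locally contractible, and by (3) there is no odd map $S^k\to Z$.

Let $k=1$. No component of $Z$ is invariant, since a path from $h$ to $\tau h$ would give an odd map $S^1\to Z$. Hence $Z$ maps oddly to $S^0$.

Let $k=2$. By (4), $Z$ is connected and $\pi_1(Z)=\mathbb Z$. A nontrivial torsion element of $\pi_1(Z/\tau)$ would have order two and lie outside $\pi_1(Z)$. It would give a map $\mathbb{RP}^2\to Z/\tau$ covered by an odd map $S^2\to Z$. So $\pi_1(Z/\tau)$ is torsion free and therefore infinite cyclic. A map $Z/\tau\to\mathbb{RP}^1$ inducing an isomorphism on $\pi_1$ lifts to an odd map $Z\to S^1$. ∎

**THEOREM 1.** *For every $N\ge1$ there is a finite simplicial complex $K_N$ with a free simplicial involution such that $\operatorname{gen}K_N=N$ and $\operatorname{gen}_\infty K_N=\min\{N,3\}$.*

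Write $QS^l=\operatorname{colim}_j\Omega^j\Sigma^jS^l$. For a fixed space $P$, call a space $W$ *negligible* if the inclusion of constants $P\to\operatorname{Map}(W,P)$ is a weak equivalence. Spaces are replaced by CW models when necessary. We use three published results.

- **(M)** If $G$ is a locally finite group and $P$ is a connected finite-dimensional CW complex, then the space of pointed maps $BG\to P$ is weakly contractible [15, Theorem A]. In particular, $BG$ is negligible.
- **(BP)** Let $\mathfrak S_\infty$ be the union of the finite symmetric groups. There is a map from $B\mathfrak S_\infty$ to the base component $Q_0S^0$ of $QS^0$ which is an isomorphism in integral homology [17].
- **(Z)** If a fibration $E\to B$ has connected base and negligible fibre, then $\operatorname{Map}(B,P)\to\operatorname{Map}(E,P)$ is a weak equivalence. This is Zabrodsky's lemma; see [18, §3].

PROOF OF THEOREM 1. *Step 1.* Let $Z$ be the mapping telescope of $Z_0^3\to Z_1^3\to\cdots$. By (4) it is weakly equivalent to $QS^2$. Thus $\pi_1(Z/\tau)=\mathbb Z_2$, and all homotopy groups are finitely generated. So there is a weak equivalence $B\to Z/\tau$ where $B$ is a CW complex with finite skeleta $B_l$.

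Let $\tilde B_l$ be the induced double covers. Being compact, each maps oddly to some $Z_j^3$. Hence $\operatorname{gen}_\infty\tilde B_l\le3$. We claim that $\operatorname{gen}\tilde B_l$ is unbounded.

*Step 2.* Suppose that $\operatorname{gen}\tilde B_l\le r+1$ for all $l$, with $r\ge3$ odd. Put $P=\mathbb{RP}^r$, a simple space. For $l>r$, let $M_l$ be the set of homotopy classes of maps $B_l\to P$ which are nontrivial on $\pi_1$. By assumption it is nonempty.

The groups $\pi_s(P)$ are finite except for $\pi_r(P)=\mathbb Z$. The group $H^r(B_l;\mathbb Z)=H^r(B;\mathbb Z)$ is also finite, because $QS^2$ has the rational cohomology of $\mathbb{CP}^\infty$ and $r$ is odd. By obstruction theory each $M_l$ is finite. An inverse limit of nonempty finite sets is nonempty, so homotopy extension yields a map $g:B\to P$ which is nontrivial on $\pi_1$.

*Step 3.* Since $P$ is simple, a homology equivalence induces a weak equivalence on spaces of maps into $P$. By (M) and (BP), $Q_0S^0$ is negligible. By (Z), applied to the path fibration, a connected space is negligible if its loop space is. The 2-connected cover $W$ of $QS^2$ satisfies $\Omega^2W\simeq Q_0S^0$, so $W$ is negligible.

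Let $B'$ be the second Postnikov stage of $B$. The homotopy fibre of $B\to B'$ is $W$. By (Z), $g$ factors up to homotopy through a map $g':B'\to P$.

*Step 4.* On unit quaternions, the Hopf map $q\mapsto q\mathbf i\bar q$ carries the order four transformation $q\mapsto q\mathbf j$ to the antipodal map of $S^2=Z_0^3$. We obtain maps

$$S^3/\mathbb Z_4\to\mathbb{RP}^2\to B'$$

which are surjective on $\pi_1$. The space $B\mathbb Z_4$ arises from $S^3/\mathbb Z_4$ by attaching cells of dimension at least four, and $\pi_s(B')=0$ for $s\ge3$. So the composition extends to $B\mathbb Z_4$. Following it by $g'$, we get a map $B\mathbb Z_4\to P$ which is nontrivial on $\pi_1$. This contradicts (M) and proves the claim.

*Step 5.* Choose $l$ with $\operatorname{gen}\tilde B_l\ge N$, and replace $B_l$ by a homotopy equivalent finite simplicial complex. From its double cover remove opposite pairs of open maximal simplices, one pair at a time. By subadditivity, each removal lowers the genus by at most one. So some subcomplex $K_N$ has genus $N$. Its stable genus is at most three, and Lemma 2 completes the proof. ∎

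Sending opposite vertices to opposite basis vectors and normalizing, we embed $K_N$ oddly in the unit sphere of any Euclidean space of large dimension. A small symmetric neighborhood of the image maps oddly to $K_N$.

## 4. REDUCTION TECHNIQUES

We replace deformations by the odd form of Browder's selection theorem [19].

**LEMMA 3.** *Let $T$ be a metric space with an involution. Let $C(t)$, $t\in T$, be nonempty convex subsets of a normed space with $C(-t)=-C(t)$. If $\{t:y\in C(t)\}$ is open for every $y$, then there is an odd map $s$ with $s(t)\in C(t)$.*

PROOF. A partition of unity gives a continuous selection $s_0$. Take $s(t)=\frac12(s_0(t)-s_0(-t))$. ∎

Below, $u\in U\cap\operatorname{dom}A$ and $v\in V\cap\operatorname{dom}A$. Uniformly for bounded $u$,

$$F(u+v)-\tfrac12(Au\mid u)=\tfrac12(Av\mid v)-H(u+v)\to-\infty\quad\text{as }\|v\|\to\infty. \tag{5}$$

Indeed, both terms on the right are nonpositive. If their sum is bounded below, then $v^-$ and $H(u+v)$ are bounded. Since $2H(v^0/2)\le H(u+v)+H(u+v^-)$, (A₄) bounds $v^0$.

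For $u\in U_n$ and $c<0$ put

$$\varphi_n(u)=\max_{v\in V_n}F(u+v),\qquad T_n^c=\{u\in U_n:\varphi_n(u)\le c\}.$$

The function $\varphi_n$ is even and continuous, and $\varphi_n(0)=0$. Also $\varphi_n(u)\ge F(u)\ge\frac{\mu-\alpha}2\|u\|^2-C$. So the sets $T_n^c$ are compact, uniformly bounded, and miss $0$.

As in Toland's duality [20], we link the two problems by a function of two variables:

$$\begin{aligned}\Lambda(u,y)&=\tfrac12(Au\mid u)-(u\mid y)+H^*(y)-\tfrac12(A^{-1}y^-\mid y^-)\\&=\Psi(y)+\tfrac12(u-A^{-1}y^+\mid Au-y^+),\qquad y\in Y.\end{aligned}$$

The first expression shows that $\Lambda$ is convex in $y$, and the second that $\Lambda\ge\Psi$. Fenchel's inequality and the estimate $\frac12(Av\mid v)-(v\mid y)\le-\frac12(A^{-1}y^-\mid y^-)$ give

$$F(u+v)\le\Lambda(u,y). \tag{6}$$

**LEMMA 4.** *Let $c<c'<0$. The following statements hold for all large $n$.*

(a) *There is an odd map $T_n^c\to\Psi^{c'}$.*

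(b) *If $y\in\Psi^c$ and $u=P_nA^{-1}y^+$, then $F(u+v)\le c'$ for all $v\in V\cap\operatorname{dom}A$. In particular, there is an odd map $\Psi^c\to T_n^{c'}$.*

PROOF. (a) Let $u\in T_n^c$, and let $v\in V_n$ attain $\varphi_n(u)$. Since $F(u+v)\ge F(u)$, (5) bounds $v$ independently of $n$ and $u$. By maximality there is $y\in\partial H(u+v)$ with $y-Av\perp V_n$. This $y$ is uniformly bounded and belongs to $Y$. Moreover, $y^-=Av+y'$ with $y'\perp E_n$. Substituting $H^*(y)=(u+v\mid y)-H(u+v)$, we find

$$\Lambda(u,y)=F(u+v)-\tfrac12(A^{-1}y'\mid y')\le c+\frac{\|y\|^2}{2n}.$$

So for large $n$ the convex sets $C(u)=\{y\in Y:\Lambda(u,y)<c'\}\subset\Psi^{c'}$ are nonempty. Apply Lemma 3.

(b) Here $\Lambda(u,y)\le c+\|y\|^2/2n$, and $\Psi^c$ is bounded. Apply (6). ∎

It follows that for $0\le j\le\infty$

$$d_k^{(j)}=\inf\{c<0:\ \operatorname{gen}_jT_n^c\ge k\text{ for all large }n\}. \tag{7}$$

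## 5. COMPARISON THEOREMS: THE RELATIVE GENUS

**THEOREM 2.** *Under* (A₁)–(A₄), *we have $c_k=d_k^{(m)}$ for every $k$. Consequently*

$$d_k\le c_k\quad(k\ge1),\qquad c_1=d_1,\quad c_2=d_2,\quad c_3=d_3,$$

*and $c_k\le d_{k+m}$ if $m<\infty$.*

PROOF. We identify the unit sphere of $V_n$ with $S^{m_n-1}$.

Let $D\in\mathcal D$ satisfy $i(D)\ge k$ and $F\le c$ on $D$. Take $\varepsilon>0$ with $c+4\varepsilon<0$. As $F$ is concave along $V_n$, Lemma 3 gives an odd map $s:U_n\to V_n$ with $F(u+s(u))>\varphi_n(u)-\varepsilon$. For $u+v\in D\cap E_n$ put

$$w=v-s(u),\qquad\theta=\max\{c+\varepsilon-\varphi_n(u),0\}. \tag{8}$$

If $w=0$, then $\theta>0$. If $\theta>0$, then $u\in T_n^{c+\varepsilon}$. Hence

$$u+v\mapsto\Big[u,\frac{w}{\theta+\|w\|}\Big]$$

is an odd map $D\cap E_n\to T_n^{c+\varepsilon}*S^{m_n-1}$. When $\theta=0$, the second coordinate is on the sphere and the first is immaterial.

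For a fixed large $n_0$ and all large $n$, Lemma 4 provides odd maps

$$T_n^{c+\varepsilon}\to\Psi^{c+2\varepsilon}\to T_{n_0}^{c+3\varepsilon}\to\Psi^{c+4\varepsilon}.$$

The image $T$ of the last map is compact and independent of $n$. We get $\operatorname{gen}(D\cap E_n)-m_n\le\operatorname{gen}_{m_n}T$, and in the limit $k\le\operatorname{gen}_mT$. Thus $d_k^{(m)}\le c_k$.

Conversely, let $T\subset\Psi^c$ be compact and symmetric with $\operatorname{gen}_mT\ge k$, and let $c<c'<0$. Let $T'\subset U_{n_0}$ be the image of $T$ under the map of Lemma 4(b), with $n_0$ large. With $v$ ranging over $V\cap\operatorname{dom}A$, set

$$D=\{u+v:\ u\in T',\ \|v\|\le\rho\}\cup\{tu+v:\ u\in T',\ 0\le t\le1,\ \|v\|=\rho\}.$$

By Lemma 4(b) and (5), $F\le c'$ on $D$ if $\rho$ is large, and then $D\in\mathcal D$. For $n\ge n_0$ define an odd map $T'*S^{m_n-1}\to D\cap E_n$ by

$$[u,v]\mapsto\begin{cases}u+2\rho v,&\|v\|\le\frac12,\\ (2-2\|v\|)u+\rho v/\|v\|,&\|v\|\ge\frac12.\end{cases}$$

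It shows that $i(D)\ge\operatorname{gen}_mT'\ge k$. Thus $c_k\le d_k^{(m)}$.

The remaining assertions follow from Lemma 2 and from $\operatorname{gen}T-m\le\operatorname{gen}_mT\le\operatorname{gen}T$. ∎

The next statement is of a familiar kind (cf. [21]). We include a proof because $H^*$ may be nonsmooth and take infinite values.

**PROPOSITION 1.** *Every negative $d_k$ is a critical value of $F$. If $d_k=d_{k+1}<0$, there are infinitely many critical points at this level.*

PROOF. Put $c=d_k$ and $\chi(y)=\inf_{z\in Y}\Lambda(A^{-1}y^+,z)$. The function $\chi$ is weakly upper semicontinuous on bounded sets. Let $\mathcal K$ be the set of all $Ax$ with $x$ critical and $F(x)=c$. Note that $0\notin\mathcal K$, since $0\in\partial H(x)$ forces $H(x)=0$.

We claim that $\Psi(y)\le c\le\chi(y)$ implies $y\in\mathcal K$. Since $\Lambda(A^{-1}y^+,y)=\Psi(y)$, such a $y$ satisfies $\Psi(y)=c$ and minimizes $\Lambda(A^{-1}y^+,\cdot)$. Linearizing the smooth part, we see that $y$ minimizes $H^*-(A^{-1}y\mid\cdot)$ on $Y$. Let $x$ minimize $H$ on $A^{-1}y+\operatorname{Ker}A$. Then there is $z\in\partial H(x)\cap Y$, and

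$$H^*(y)-(x\mid y)\le H^*(z)-(x\mid z)=-H(x).$$

So $Ax=y\in\partial H(x)$ and $F(x)=\Psi(y)$, as claimed.

Suppose $\mathcal K$ is finite. Cover it by a set $O=\{y:|(a\mid y)|>\delta\}$ with $\delta>0$, taking $O=\emptyset$ if $\mathcal K=\emptyset$. The weakly compact sets $\{y\in\Psi^{c+\varepsilon}\setminus O:\chi(y)\ge c-\varepsilon\}$ have empty intersection. So one of them, with $c+\varepsilon<0$, is empty. Lemma 3, applied to $\{z:\Lambda(A^{-1}y^+,z)<c-\varepsilon\}$, gives an odd map $\Psi^{c+\varepsilon}\setminus O\to\Psi^{c-\varepsilon}$.

Thus every compact symmetric $T\subset\Psi^{c+\varepsilon}$ has $\operatorname{gen}(T\setminus O)\le k-1$. If $\mathcal K=\emptyset$, this contradicts the definition of $d_k$. Otherwise $\operatorname{gen}T\le k$, whence $d_{k+1}>c$. ∎

A bound on the second derivative of $H$ restores equality for large $k$.

**PROPOSITION 2.** *Suppose also that $\frac\beta2\|x\|^2-H(x)$ is convex, and that $A$ has $q$ eigenvalues in $(0,\beta)$, counted with multiplicity. Then $c_k=d_k$ whenever $2k\ge q+4$.*

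PROOF. We may assume that $k\ge4$ and $d_k<c<c'<0$. For large $n$, (7) and Lemma 4 give $\operatorname{gen}T_n^c\ge k$. Let $\pi$ project $U_n$ onto the span of these $q$ eigenvectors. Then $\varphi_n$ is convex on the fibres of $\pi$. Hence the open set $\Omega=\pi\{\varphi_n<c'\}$ misses $0$, and Lemma 3 gives an odd map $\Omega\to T_n^{c'}$.

Enclose $\pi T_n^c$ in a compact symmetric $q$-manifold with boundary $N\subset\Omega$. Then $\operatorname{gen}N\ge k$, and $N$ is oddly homotopy equivalent to a free complex of dimension at most $q-1\le2k-5$. By (4) and Freudenthal's theorem, $S^{k-2}\to Z_j^{k-1}$ is $(2k-5)$-connected. So an odd map $N\to Z_j^{k-1}$ could be deformed oddly into $S^{k-2}$, which is impossible. By (3), $\operatorname{gen}_mT_n^{c'}\ge\operatorname{gen}_mN\ge k$. Now (7) and Theorem 2 give $c_k\le c'$. ∎

## 6. COMPARISON THEOREMS: THE LIMIT RELATIVE CATEGORY

Fix $\rho>0$. Put $\Sigma=\{v\in V\cap\operatorname{dom}A:\|v\|=\rho\}$, $\Sigma_n=\Sigma\cap E_n$ and $\mathcal M_n=(E_n\setminus\{0\})/\pm$.

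For $D\in\mathcal D$ containing $\Sigma$, let $\operatorname{cat}_nD$ be the least $k\ge0$ such that $(D\cap E_n)/\pm$ has a closed cover $C_0,\dots,C_k$ with two properties:

- $C_1,\dots,C_k$ are contractible in $\mathcal M_n$;
- $C_0$ contains $\Sigma_n/\pm$ and can be deformed into it within $\mathcal M_n$, with $\Sigma_n/\pm$ staying in itself.

The limit relative category [9] is $\operatorname{cat}^\infty D=\limsup\operatorname{cat}_nD$.

**THEOREM 3.** *Let $\dim U\ge2$. Every $D\in\mathcal D$ containing $\Sigma$ satisfies*

$$i(D)\le\operatorname{cat}^\infty D\le\max\{i(D),1\}.$$

*If $\rho$ is so large that $\sup_\Sigma F<c_1$, then the minimax values defined by $\operatorname{cat}^\infty$ on these sets are the $c_k$.*

PROOF. Lifting the deformations shows that the preimage of $C_0$ has genus at most $m_n$, and those of the other $C_l$ have genus at most one. Subadditivity gives the first inequality.

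Take $n$ so large that $d=\dim E_n\ge m_n+2$. A compact symmetric subset of $E_n\setminus\{0\}$ of genus less than $d$ cannot contain the boundary of a bounded symmetric neighborhood of $0$. So it does not separate $0$ from infinity, and by Borsuk's separation criterion it is contractible in $E_n\setminus\{0\}$.

Let $\operatorname{gen}(D\cap E_n)\le m_n+k$ with $k\ge1$. Lemma 1 gives a nowhere zero odd map

$$(g_0,g_1,\dots,g_k):D\cap E_n\to V_n\times\mathbb R^k$$

equal to $(v,0)$ on $\Sigma_n$. Let $N_l$ be the set where $|g_l|$ is largest. For $l\ge1$, the quotient $N_l/\pm$ lifts to $N_l\cap\{g_l>0\}$. By the preceding paragraph it is contractible in $\mathcal M_n$.

If $m_n=0$, then $N_0$ is empty. Otherwise, extend the odd retraction $r=\rho g_0/\|g_0\|:N_0\to\Sigma_n$ to a compact symmetric neighborhood $N\subset E_n\setminus\{0\}$ which is a manifold with boundary. We seek an odd homotopy in $E_n\setminus\{0\}$, fixed on $\Sigma_n$, from the inclusion of $N$ to $r$.

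Since $\dim\Sigma_n\le d-3$ and every component of $N$ has boundary, the only obstruction lies in

$$H^{d-1}(N/\pm;\mathbb Z^{\rm or})\cong H_1\big(\mathcal M_n,\mathcal M_n\setminus(N/\pm);\mathbb Z\big),$$

where $\mathbb Z^{\rm or}$ is the orientation system. The complement of $N/\pm$ contains a deformation retract of $\mathcal M_n$. So this group embeds in the zeroth homology of the complement and is torsion free.

Both maps are null-homotopic on $N$, the inclusion because $\operatorname{gen}N\le m_n<d$. Hence the obstruction vanishes when pulled back to $N$. By transfer it is annihilated by two, so it is zero. Thus $\operatorname{cat}_nD\le k$, which proves the second inequality.

If $i(D)\ge1$, then $\sup_DF\ge c_1$, so adjoining $\Sigma$ to $D$ does not raise $\sup_DF$. The two inequalities therefore give equality of the minimax values for $k\ge2$, and one inequality for $k=1$. For the other, let $D\supset\Sigma$ and $F\le c<c_1=d_1$ on $D$. By Lemma 4(a), $T_n^{c+\varepsilon}$ is empty for small $\varepsilon$ and large $n$. Then $w$ in (8) never vanishes. As $s(0)=0$, the map $\rho w/\|w\|$ retracts $D\cap E_n$ oddly onto $\Sigma_n$. The argument above gives $\operatorname{cat}_nD=0$. ∎

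## 7. SHARPNESS OF THE COMPARISON

**THEOREM 4.** *Let $L$ satisfy* (A₁) *and be unbounded above and below. There is a globally Lipschitz $H$ satisfying* (A₂)–(A₄) *for which*

$$d_1<d_2<d_3<d_4<\cdots<0,\qquad c_k=0\quad\text{for all }k\ge4 .$$

PROOF. Here $m=\dim U=\infty$. Write $|u|_A^2=(Au\mid u)$. Choose mutually orthogonal finite-dimensional $A$-invariant subspaces $W_j\subset U$, $j\ge1$, so large that $K_j$ embeds oddly in the $|\cdot|_A$-unit sphere of $W_j$.

Take $\delta_j\in(0,\frac12)$ such that the closed $\delta_j$-neighborhood of $K_j$ in $(W_j,|\cdot|_A)$ maps oddly to $K_j$. Then take $r_j>0$ such that $r_j\|Aw\|\le1$ on $K_j$ and the numbers $a_j=-\frac12r_j^2\delta_j^2$ increase strictly to $0$. Define

$$H(x)=\|x^0\|+\max\Big\{0,\ \sup_{j,\ w\in K_j}\big[r_j(Aw\mid x)-\tfrac12r_j^2(1-\delta_j^2)\big]\Big\}.$$

This function is Lipschitz and satisfies (A₂)–(A₄). Since $F(u+v)\le F(u)$, we have

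$$\varphi_n(u)=F(u)=\min\Big\{\tfrac12|u|_A^2,\ \inf_{j,\ w\in K_j}\big[\tfrac12|u-r_jw|_A^2+a_j\big]\Big\}.$$

Let $c<0$, and let $l$ be the number of $j$ with $a_j\le c$. For large $n$, the set $T_n^c$ contains $r_1K_1,\dots,r_lK_l$ and lies in the union of their closed $r_j\delta_j$-neighborhoods. These neighborhoods are disjoint, because $r_iK_i$ and $r_jK_j$ are at distance $(r_i^2+r_j^2)^{1/2}$. The $j$th one maps oddly to $K_j$ by way of the projection onto $W_j$.

By (2) and Theorem 1, $\operatorname{gen}T_n^c=l$ and $\operatorname{gen}_\infty T_n^c=\min\{l,3\}$. Now (7) gives $d_k=a_k$, and (7) with Theorem 2 gives $c_k=0$ for $k\ge4$. ∎

We turn to $2\pi$-periodic solutions of

$$-J\dot x=\nabla H(t,x),\qquad x\in\mathbb R^{2s}. \tag{9}$$

Here $X$ is the space of periodic $L^2$ functions with the measure $dt/2\pi$, $L=J\,d/dt$, and the perturbation in (1) is the mean of $H(t,x(t))$. The operator $A$ acts on $e^{ltJ}\mathbb R^{2s}$ as multiplication by $l\in\mathbb Z$, so $m=\infty$.

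**THEOREM 5.** *Let $a_1\le\dots\le a_N\le0$ and $b_1\le\dots\le b_N\le0$. The following are equivalent.*

(a) *$a_k\le b_k$ for all $k$, with equality for $k\le3$.*

(b) *For some $s$ there is a smooth $2\pi$-periodic Hamiltonian on $\mathbb R^{2s}$, even and strictly convex in $x$, such that* (A₁)–(A₄) *hold for* (9) *and $d_k=a_k$, $c_k=b_k$ for $k\le N$.*

PROOF. Theorem 2 shows that (b) implies (a). Assume (a).

For large $s$, embed $K_1,\dots,K_N$ and $S^0,\dots,S^{N-1}$ oddly in $2N$ distinct spheres centered at $0\in\mathbb R^{2s}$. Choose disjoint bounded symmetric neighborhoods of them which miss $0$ and map oddly to them. In these neighborhoods take smooth even cut-off functions $\chi_k$ and $\chi_k'$ with values in $[0,1]$, equal to one on $K_k$ and $S^{k-1}$ respectively. Put

$$g_0=\sum_{k=1}^N(a_k\chi_k+b_k\chi'_k).$$

After dilating the whole configuration we may assume that $\|g_0''\|\le\frac12$.

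Let $\kappa\ge0$ be smooth, even and convex with bounded Hessian. We require that it vanish on a ball about $0$ containing the support of $g_0$, and that $\kappa(\eta)\ge\frac12|\eta|^2-C$. Put $g=g_0+\kappa$. Let $h$ be the Legendre transform of $h^*(\eta)=\frac12|\eta|^2+g(\eta)$, and set

$$H(t,x)=h(e^{-tJ}x).$$

Since $(h^*)''$ is bounded and at least $\frac12I$, the function $h$ is smooth and has Hessian bounded below by a positive constant. It is even, $h(0)=0$, and $h(x)\le\frac14|x|^2+C$. So (A₁)–(A₄) hold with $\alpha=\frac12$ and $\mu=\frac34$.

Write $y\in Y$ as $\sum_{l\ne0}e^{ltJ}y_l$. The mean of $e^{-tJ}y(t)$ is $y_1$, and $h^*-\frac14|\cdot|^2$ is convex. By Jensen's inequality,

$$\Psi(y)\ge h^*(y_1)+\frac14\sum_{l\ne0,1}|y_l|^2-\sum_{l\ne0}\frac{|y_l|^2}{2l}\ge g(y_1),$$

with equality throughout when $y=e^{tJ}y_1$. Hence there are odd maps in both directions between $\Psi^c$ and $\{g\le c\}$. For $c<0$ the same holds between $\{g\le c\}$ and

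$$\bigsqcup_{a_k\le c}K_k\ \sqcup\bigsqcup_{b_k\le c}S^{k-1}.$$

Since $a_k\le b_k$, formula (2) shows that this space has genus $\max\{k:a_k\le c\}$, with $\max\emptyset=0$. Since $\operatorname{gen}_\infty K_k=\min\{k,3\}$ and $a_k=b_k$ for $k\le3$, its stable genus is $\max\{k:b_k\le c\}$. Thus $d_k=a_k$, and Theorem 2 gives $c_k=d_k^{(\infty)}=b_k$. ∎

The dimension $2s$ in this construction grows with $N$. We do not know whether it can be kept fixed.

## REFERENCES

1. F.H. Clarke, Solutions périodiques des équations hamiltoniennes, *C. R. Acad. Sci. Paris* **287**, 951–952, (1978).
2. I. Ekeland, *Convexity Methods in Hamiltonian Mechanics*, Springer, (1990).
3. A. Ioffe and E. Schwartzman, Critical points of convex perturbations of quadratic functionals, *Appl. Math. Lett.* **12**, 113–118, (1999).
4. Y.Q. Li, A limit index theory and its applications, *Nonlinear Anal.* **25**, 1371–1389, (1995).
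5. A. Abbondandolo and J. Kang, Symplectic homology of convex domains and Clarke's duality, *Duke Math. J.* **171**, 739–830, (2022).
6. S. Matijević, Positive ($S^1$-equivariant) symplectic homology of convex domains, higher capacities, and Clarke's duality, arXiv:2410.13673.
7. S. Yu, Equivariant gradient degree comparison via Clarke duality for strongly indefinite Hamiltonian systems, arXiv:2610.40896.
8. F. Tudisco and D. Zhang, Nonlinear spectral duality, arXiv:2209.06241.
9. G. Fournier, D. Lupo, M. Ramos and M. Willem, Limit relative category and critical point theory, *Dynamics Reported* **3**, (1994).
10. P.E. Conner and E.E. Floyd, Fixed point free involutions and equivariant maps, *Bull. Amer. Math. Soc.* **66**, 416–441, (1960); II, *Trans. Amer. Math. Soc.* **105**, 222–228, (1962).
11. P. Csorba, Homotopy types of box complexes, arXiv:math/0406118.
12. H.R. Daneshpajouh, On the gap between the co-indices of a free $\mathbb Z_2$-space and its suspension, arXiv:2607.06061.
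13. T. Bartsch, *Topological Methods for Variational Problems with Symmetries*, Lecture Notes in Math. 1560, Springer, (1993).
14. P.-M. Moyaux and L. Vandembroucq, Lagrangian intersections, critical points and Qcategory, *Math. Z.* **246**, 85–103, (2004).
15. H. Miller, The Sullivan conjecture on maps from classifying spaces, *Ann. of Math.* **120**, 39–87, (1984); correction, **121**, 605–609, (1985).
16. C.A. McGibbon, Infinite loop spaces and Neisendorfer localization, *Proc. Amer. Math. Soc.* **125**, 309–313, (1997).
17. M. Barratt and S. Priddy, On the homology of non-connected monoids and their associated groups, *Comment. Math. Helv.* **47**, 1–14, (1972).
18. W.G. Dwyer, The centralizer decomposition of $BG$, In *Algebraic Topology: New Trends in Localization and Periodicity*, Progr. Math. 136, pp. 167–184, Birkhäuser, (1996).
19. F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, *Math. Ann.* **177**, 283–301, (1968).
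20. J.F. Toland, A duality principle for non-convex optimisation and the calculus of variations, *Arch. Rational Mech. Anal.* **71**, 41–61, (1979).
21. A. Szulkin, Minimax principles for lower semicontinuous functions and applications to nonlinear boundary value problems, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **3**, 77–109, (1986).
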